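# Conditional Meta-Learning Generically Doubles Its Worst-Case Learning Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning assigns to each task its own meta-parameters. Wang, Demiris and Ciliberto cast it as structured prediction and bounded the excess risk of their estimator, TASML, by $O(N^{-1/4})$ on $N$ tasks. Faster known rates require source, capacity, margin or curvature conditions. We show that the slow rate is exceptional even without these conditions. For every meta-distribution covered by their theorem and almost every linear tilt of the loss, the same estimator attains $O(N^{-1/2})$ with high probability. With $d$ meta-parameters, the tilts at which a rate $N^{-\gamma}$, $1/4<\gamma<1/2$, fails have Hausdorff dimension at most $d-2+4\gamma$. No estimator can improve the exponent $1/2$ or this dimension bound. For any fixed smooth loss, we also give a multiscale estimator that attains $N^{-1/2+o(1)}$ under almost every small perturbation of the validation data in an explicit family.

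## 1 Introduction

A single initialization can serve a heterogeneous population of tasks poorly. Conditional meta-learning therefore learns a map from the training set of a task to meta-parameters. Wang, Demiris and Ciliberto [1] obtained such a map, task-adaptive structured meta-learning (TASML), from kernel structured prediction [2, 3]. Their main theorem bounds its excess risk by $c\log(1/\delta)N^{-1/4}$ with probability $1-\delta$, for a smooth loss and a well-specified bounded kernel.

To our knowledge this is still the best rate under these assumptions. Source and capacity conditions speed up the underlying regression [2, 4], but the excess risk bound stays linear in the regression error. Margin conditions give superlinear bounds for classification [5], finite output spaces [6, 7] and polytopes [8]. Quadratic curvature does so for Fréchet regression [9]. Such conditions can give very fast rates, but they are hard to justify for a nonconvex objective over a continuum of network parameters.

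In this paper, we ask how large the set of slowly learned problems is. We take an arbitrary problem and add a linear function of the meta-parameters to its loss, as happens when the centre of a weight-decay penalty is moved. Almost every problem in this family is learned at the square of the rate in [1]. We also determine how large the exceptional set can be for each intermediate rate.

This viewpoint comes from smoothed analysis [10] and prevalence [11]. The closest technical precedents are Schervish's representation of squared error as a threshold-averaged classification regret [12], and the stability of nonconvex minimizers under a random tilt, proved for online learning in [13, 14]. Our averaged comparison inequality, Lemma A.2(c), is a version of that stability bound which holds uniformly over the error. Perturbations also appear in generalization bounds for combinatorial policies [15]. These results average over the perturbation, whereas our main bound holds for a fixed problem at all sample sizes.

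Our contributions are: *i)* the rate $N^{-1/2}$ for almost every tilt, with no logarithmic loss; *ii)* a bound on the dimension of the exceptional tilts; *iii)* lower bounds showing that both are optimal; and *iv)* a new estimator that reaches the exponent $1/2$ on generic data without altering the loss.

## 2 Background and Notation

**Conditional meta-learning.** A task is drawn from a meta-distribution $\mu$. It generates a training set $x=D^{tr}$ and a validation set $y=D^{val}$ in a space $\mathcal D$ of datasets. Let $\pi$ be the law of $(x,y)$ and $\nu$ the law of $x$. Meta-parameters range over a compact set $\Theta\subset\mathbb R^d$. The loss
$$\triangle(\theta,y|x)=\mathcal L\big(\mathrm{Alg}(\theta,x),y\big)$$
is the error on $y$ of the inner algorithm trained on $x$. Given independent pairs $S=(x_i,y_i)_{i=1}^N$ from $\pi$, we seek a rule $\tau:\mathcal D\to\Theta$ of small risk.

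**Tilted risks.** For $a\in\mathbb R^d$, define the risk and the excess risk
$$\mathcal E_a(\tau)=\mathbb E\big[\triangle(\tau(x),y|x)+\langle a,\tau(x)\rangle\big],\qquad \mathcal R_a(\tau)=\mathcal E_a(\tau)-\inf_{\tau'}\mathcal E_a(\tau').$$
The problem of [1] is $a=0$. If the loss contains a weight decay $\frac\eta2\|\theta\|^2$, moving its centre to $\theta_0$ amounts to taking $a=-\eta\theta_0$.

**The estimator.** Let $k$ be a kernel on $\mathcal D$ with reproducing kernel Hilbert space (RKHS) $\mathcal F$. Put $\mathbf K_{ij}=k(x_i,x_j)$ and $v(x)_i=k(x_i,x)$. With the known linear term added to its objective, TASML is
$$\tau_{N,a}(x)\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{i=1}^N\alpha_i(x)\triangle(\theta,y_i|x)+\langle a,\theta\rangle,\qquad \alpha(x)=(\mathbf K+N\lambda I)^{-1}v(x).\tag{1}$$
We view $\varphi(y)=\triangle(\cdot,y|\cdot)$ as an element of a Hilbert space $\mathcal H$ of functions on $\Theta\times\mathcal D$. Then (1) is the plug-in rule for the ridge estimate $g_N(x)=\sum_i\alpha_i(x)\varphi(y_i)$ of $g^*(x)=\mathbb E[\varphi(y)|x]$.

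**Remark 1 (Form of the estimator).** Rule (1) is the estimator of [3], and the one that the proof in [1] analyses. The formula displayed in [1] has $\lambda$ in place of $N\lambda$, and $\triangle(\theta,y_i|x_i)$ in place of $\triangle(\theta,y_i|x)$. The second difference matters. Take one task with labels uniform on $\{\pm1\}$, one-point datasets with labels $b(x),b(y)$, the kernel $k\equiv1$, and $\triangle=(\theta-b(x)-b(y))^2$ on $\Theta=[-1,1]$. The assumptions of [1] hold, but the displayed rule ignores $x$ and has excess risk at least $1$. We therefore work with (1).

## 3 Generic Rates for Conditional Meta-Learning

An error of size $e$ in the objective can cost order $e$ when distant parameters are nearly tied. The optimal value is a concave function of the tilt $a$, and such a tie forces its slope to change sharply. The total change of slope along a line is bounded, so ties affect few tilts.

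**Theoretical properties.** We use the assumptions of [1] and take $\Theta$ to be convex or a Lipschitz domain. This geometric condition is our only addition. Appendix A gives the formal statement under more general hypotheses.

**Theorem 1 (Informal – Generic learning rates).** *Let $\lambda=N^{-1/2}$. For every meta-distribution satisfying the assumptions and almost every $a\in\mathbb R^d$, there is $c(a)<\infty$ such that, for all $N$ and $\delta$, with probability at least $1-\delta$,*
$$\mathcal R_a(\tau_{N,a})\le\frac{c(a)+C\log(2/\delta)}{\sqrt N}.$$
*The mean of $c$ over any cube of side $\sigma$ is at most $C/\sigma$. For $1/4<\gamma<1/2$, the rate $N^{-\gamma}$ holds outside a set of tilts of Hausdorff dimension at most $d-2+4\gamma$. For every tilt, the excess risk is at most $CN^{-1/4}+C\log(2/\delta)N^{-1/2}$ with the same probability.*

The last statement recovers the theorem of [1] and moves its confidence factor to a lower-order term. The first applies with probability one to weight decay of any positive strength centred at a Gaussian initialization. The risk is then the regularized one.

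**Optimality.** Some exceptional set is unavoidable, and its size in Theorem 1 is the right one.

**Theorem 2 (Informal – Lower bounds).** *Under the same assumptions, no estimator improves the exponent $1/2$ for almost every tilt, the dimension $d-2+4\gamma$, or the worst-case rate $N^{-1/4}$ at $a=0$. When the excess risk is averaged over $a\in[0,\sigma]^d$, the minimax rate is $\min\{N^{-1/4},\sigma^{-1}N^{-1/2}\}$.*

Appendix B proves this result.

## 4 A Multiscale Algorithm for a Fixed Loss

We now leave the loss unchanged and let the data be generic. Perturbing the data moves $g^*(x)$ only inside the closed convex hull of $\varphi(\mathcal D)$, which is very thin in most directions. We compensate by regularizing each direction in proportion to its thickness.

**Anchors.** Let $N=2^n$ with $n\ge1$. For other sample sizes, use the first $2^{\lfloor\log_2N\rfloor}$ tasks. Choose a subspace $V\subset\mathcal H$ of least dimension $q=q_n$ whose orthogonal projection $P$ satisfies $\sup_y\|\varphi(y)-P\varphi(y)\|\le N^{-1/2}$. By minimality, the vectors $P\varphi(y)$ span $V$.

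Choose *anchors* $y_{n,1},\dots,y_{n,q}\in\mathcal D$ that maximize the volume spanned by the vectors $P\varphi(y_{n,j})$. This is a barycentric spanner [16]. The singular value decomposition gives orthonormal bases $(o_l)$ of $\mathbb R^q$ and $(h_l)$ of $V$, and numbers $s_l>0$, with
$$\sum_j o_{lj}\,P\varphi(y_{n,j})=s_lh_l.\tag{2}$$
None of these objects depends on the data.

**Direction-wise regularization.** Let $I=\{l:s_l\ge N^{-1/2}\}$. For $l\in I$, let $\alpha^l$ be the weights in (1) for the kernel $k+1$ and the regularizer $\lambda_l=s_lN^{-1/2}$. Define
$$\hat g_l(x)=\sum_i\alpha_i^l(x)\langle h_l,\varphi(y_i)\rangle,\qquad \tilde\tau_N(x)\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{l\in I}\hat g_l(x)h_l(\theta,x).\tag{3}$$

**Generic data.** Fix $\sigma\in(0,1]$. Draw independent weights $p_{n,j}$ uniformly from $[0,\sigma_n]$, where $\sigma_n=\sigma/(n(n+1)q_n)$. Their sum $|p|$ is at most $\sigma$. Let $\pi^p$ have marginal $\nu$ and conditional law
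$$\pi^p(\cdot|x)=\frac{\pi(\cdot|x)+\sum_{n,j}p_{n,j}\delta_{y_{n,j}}}{1+|p|}.$$
Thus a validation set is replaced by an anchor with probability at most $\sigma$. Under $\pi^p$ the two datasets need not come from a common task.

**Theorem 3 (Informal – Fixed loss).** *For every smooth loss, every $\pi$ satisfying the assumptions and almost every $p$, the estimator (3), trained and evaluated on $\pi^p$, has expected excess risk at most $N^{-1/2+o(1)}$.*

The estimator uses neither $p$ nor $\sigma$. Appendix C gives the proof.

## 5 Conclusion and Future Works

We showed that the exponent $1/4$ for conditional meta-learning describes a thin set of problems, and that the generic exponent is $1/2$. As in [1], our guarantees concern exact minimizers of the weighted objective. It remains open whether the $o(1)$ in Theorem 3 can be removed, and whether its perturbation can be realized by changing only the meta-distribution.

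# Supplementary Material

Appendices A, B and C state and prove the formal versions of Theorems 1, 2 and 3. Minimizers are chosen measurably, and cubes are axis-parallel.

## A Structured Prediction with a Tilted Loss

### A.1 Assumptions

**Assumption 1.** $\mathcal H$ is a separable Hilbert space of measurable functions on $\Theta\times\mathcal D$, and every $h\in\mathcal H$ satisfies
$$|h(\theta,x)|\le L\|h\|,\qquad |h(\theta,x)-h(\theta',x)|\le L\|h\|\,\|\theta-\theta'\|_\infty.$$
The map $\varphi:\mathcal D\to\mathcal H$ is measurable and $\|\varphi(y)\|\le M$.

In [1], the sets $\Theta$ and $\mathcal D\subset\mathbb R^{d_2}$ are compact and satisfy the cone condition, $\triangle$ is $C^\infty$, and $\mathcal H=W^{s,2}(\Theta\times\mathcal D)$ with $s>(d+2d_2)/2$. A dataset contains an input and a label, so $d_2\ge2$ and $s>1+(d+d_2)/2$. Sobolev embedding [17] then bounds $h$ and its gradient by a multiple of $\|h\|$. This gives Assumption 1 when $\Theta$ is convex or a Lipschitz domain.

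**Assumption 2.** The kernel is measurable, $\mathcal F$ is separable, and $k(x,x)\le\kappa^2$. Writing $k_x=k(x,\cdot)$, we have $g^*(x)=Gk_x$ for an operator $G:\mathcal F\to\mathcal H$ with $\|G\|_{\rm HS}\le B$.

This is the condition $g^*\in\mathcal H\otimes\mathcal F$ of [1].

Write $\operatorname{osc}\psi=\max_\Theta\psi-\min_\Theta\psi$ and $w=\sum_{j=1}^d\operatorname{osc}\theta_j$, where $\theta_j$ is the $j$-th coordinate function. In Appendices A and C, the constant $C$ depends only on $L,M,B,\kappa,w$ and may change between lines.

### A.2 A Comparison Inequality

For continuous functions $f,\psi$ on $\Theta$, define
$$\Gamma(f,\psi)=2\min f-\min(f+\psi)-\min(f-\psi).$$

**Lemma A.1.** *Let all functions below be continuous on $\Theta$.*

*(a) Let $\hat\theta$ minimize $f+E$. Suppose that, for finitely many $\psi_j$ and all $\theta,\theta'$,*
$$|E(\theta)-E(\theta')|\le\max_j|\psi_j(\theta)-\psi_j(\theta')|+\eta.$$
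*Then $f(\hat\theta)-\min f\le\max_j\Gamma(f,2\psi_j)+2\eta$.*

*(b) On $[0,\infty)$, the map $h\mapsto\Gamma(f,h\psi)$ is convex and nondecreasing, and lies between $0$ and $h\operatorname{osc}\psi$.*

*(c) For $h\ge0$, $\int_{\mathbb R}\Gamma(f+t\psi,h\psi)\,dt\le h^2\operatorname{osc}\psi$.*

*Proof.* (a) Let $\theta^*$ minimize $f$ and put $r=f(\hat\theta)-f(\theta^*)$. Then $r\le E(\theta^*)-E(\hat\theta)$. Hence some $\psi\in\{\pm\psi_j\}$ satisfies $\psi(\theta^*)-\psi(\hat\theta)\ge r-\eta$. Evaluating $f+2\psi$ at $\hat\theta$ and $f-2\psi$ at $\theta^*$ gives $\Gamma(f,2\psi)\ge-r+2(r-\eta)$. Since $\Gamma$ is even in $\psi$, the claim follows.

(b) The function $\phi(t)=\min(f+t\psi)$ is concave, with slopes in $[\min\psi,\max\psi]$. So $2\phi(0)-\phi(h)-\phi(-h)$ is convex, even, zero at $0$, and at most $|h|\operatorname{osc}\psi$.

(c) The positive measure $-\phi''$ has mass at most $\operatorname{osc}\psi$, and
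$$2\phi(t)-\phi(t+h)-\phi(t-h)=\int(h-|t-u|)_+\,(-\phi'')(du).$$
Integrate over $t$. ∎

Let $R_{a,x}(\theta)=g^*(x)(\theta,x)+\langle a,\theta\rangle$ be the conditional risk, and define
$$\omega_{a,x}(e)=\sum_{j=1}^d\Gamma(R_{a,x},\,2Le\,\theta_j),\qquad \Psi_a(f)=\int\omega_{a,x}(\|f(x)\|)\,d\nu(x).$$
Here $f$ is a square-integrable function with values in any Hilbert space.

**Lemma A.2.** *Under Assumption 1:*

*(a) $\mathcal R_a(\tau_{N,a})\le\Psi_a(g_N-g^*)$.*

*(b) $\omega_{a,x}$ is convex and nondecreasing, and $0\le\omega_{a,x}(e)\le2Lwe$.*

*(c) For every cube $Q$ of side $\sigma$, $\ \sigma^{-d}\int_Q\omega_{a,x}(e)\,da\le4L^2we^2/\sigma$.*

*(d) Let $0<\beta\le1$, and let $m$ be a compactly supported measure giving mass at most $r^{d-1+\beta}$ to every ball of radius $r$. Then $\int\omega_{a,x}(e)\,dm(a)\le C_me^{1+\beta}$, with $C_m$ independent of $x$ and $e$.*

*Proof.* For (a), apply Lemma A.1(a) with $E=(g_N(x)-g^*(x))(\cdot,x)$, $\psi_j=L\|g_N(x)-g^*(x)\|\theta_j$ and $\eta=0$, and integrate over $x$. Part (b) follows from Lemma A.1(b). For (c), integrate the $j$-th summand over $a_j$ first and use Lemma A.1(c).

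For (d), the case $e>1$ follows from (b). Let $e\le1$ and $h=2Le$. Fix $a'$ and a minimizer $\theta'$ of $R_{a',x}$. The function
$$J(z)=\min R_{a',x}+\langle z,\theta'\rangle-\min R_{a'+z,x}$$
is nonnegative and convex, with $J(0)=0$. With $\mathbf 1_j$ the $j$-th basis vector,
$$\Gamma(R_{a'+z,x},h\theta_j)=J(z+h\mathbf 1_j)+J(z-h\mathbf 1_j)-2J(z).$$
On the $\ell_1$ ball of radius $2h$, the function $J$ is largest at a vertex $\pm2h\mathbf 1_l$. The same identity, with $z=0$ and step $2h$, bounds that value by $\omega_{a',x}(2e)$. Therefore
$$\omega_{a,x}(e)\le2d\,\omega_{a',x}(2e)\qquad\text{whenever }\|a-a'\|_1\le h.$$
Average over these $a'$, integrate against $m(da)$ and exchange the integrals. All relevant $a'$ lie in a fixed cube $Q_0$, so (c) gives
$$\int\omega_{a,x}(e)\,dm(a)\le C_m\,e^{-d}e^{d-1+\beta}\int_{Q_0}\omega_{a',x}(2e)\,da'\le C'_me^{1+\beta}.\qquad∎$$

### A.3 Theoretical Analysis

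We use three probabilistic facts. Let $\zeta_i$ be independent centred vectors in a separable Hilbert space.

First, suppose $\|\zeta_i\|\le b_0$ and $\sum_i\mathbb E\langle\zeta_i,f\rangle^2\le v_0\|f\|^2$ for all $f$. Let $|\cdot|$ be a seminorm with $|\cdot|\le\Lambda\|\cdot\|$, and put $Y=|\sum_i\zeta_i|$. Then with probability at least $1-e^{-t}$,
$$Y\le2\,\mathbb EY+\Lambda\big(\sqrt{2v_0t}+4b_0t\big).\tag{A.1}$$
This is Talagrand's inequality. The seminorm is a countable supremum of linear forms of norm at most $\Lambda$. After scaling to $b_0=\Lambda=1$, [18, Thm. 1.1] gives $\mathbb P(Y\ge\mathbb EY+u)\le\exp(-u^2/(2v+3u))$ with $v=v_0+2\mathbb EY$. Taking $u=\sqrt{2vt}+3t$ yields (A.1).

Second, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le\sum_i\mathbb E\|\zeta_i\|^4+3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2.\tag{A.2}$$

Third, let $\omega\ge0$ be nondecreasing, and let $X\ge0$ satisfy $\mathbb EX^4\le Cu^4$. Markov's inequality at the levels $2^lu$ gives
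$$\mathbb E\,\omega(X)\le C\sum_{l\ge0}16^{-l}\omega(2^lu).\tag{A.3}$$

**Theorem A.3 (Generic learning rates).** *Under Assumptions 1 and 2, let $\lambda=N^{-1/2}$. There are deterministic Borel functions $r_N:\mathbb R^d\to[0,\infty)$ such that, for all $a\in\mathbb R^d$, $N\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\mathcal R_a(\tau_{N,a})\le r_N(a)+C\log(2/\delta)N^{-1/2}.$$
*They have the following properties.*

*(i) $\sup_ar_N(a)\le CN^{-1/4}$.*

*(ii) $r_N(a)=o(N^{-1/2})$ for almost every $a$. The function $c(a)=\sup_N\sqrt N\,r_N(a)$ has mean at most $C/\sigma$ on every cube of side $\sigma$.*

*(iii) For $1/4<\gamma<1/2$, the set $\{a:\sup_NN^\gamma r_N(a)=\infty\}$ has Hausdorff dimension at most $d-2+4\gamma$.*

*Proof.* **Step 1: error decomposition.** Let $\varepsilon_i=\varphi(y_i)-g^*(x_i)$, so that $\|\varepsilon_i\|\le2M$ and $\mathbb E[\varepsilon_i|x_i]=0$. Put
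$$\Sigma=\mathbb E\,k_x\otimes k_x,\quad \hat\Sigma=\frac1N\sum_ik_{x_i}\otimes k_{x_i},\quad Z=\frac1N\sum_i\varepsilon_i\otimes k_{x_i},\quad u_x=(\Sigma+\lambda)^{-1}k_x.$$
The ridge estimate is $g_N(x)=\hat Gk_x$, where $(\hat G-G)(\hat\Sigma+\lambda)=Z-\lambda G$. Applying this identity to $u_x$ gives
$$g_N(x)-g^*(x)=-\lambda Gu_x+Zu_x-(\hat G-G)(\hat\Sigma-\Sigma)u_x.\tag{A.4}$$

**Step 2: the operator $\hat G-G$.** Let $t=\log(2/\delta)$. Conditionally on the $x_i$, the operator $Z(\hat\Sigma+\lambda)^{-1}$ is the sum of the independent centred terms $N^{-1}\varepsilon_i\otimes(\hat\Sigma+\lambda)^{-1}k_{x_i}$. In Hilbert–Schmidt norm we may take
$$b_0=2M\kappa N^{-1/2},\qquad v_0=\frac{4M^2}N\big\|\hat\Sigma(\hat\Sigma+\lambda)^{-2}\big\|\le M^2N^{-1/2}.$$
The expected norm of the sum is at most $\sqrt Nb_0=2M\kappa$. Also $\|\lambda G(\hat\Sigma+\lambda)^{-1}\|_{\rm HS}\le B$. By (A.1), with probability at least $1-\delta/2$,
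$$\|\hat G-G\|_{\rm HS}\le A\max\{1,t/\sqrt N\},\qquad A=B+2M+12M\kappa.$$
If $t>\sqrt N$, Lemma A.2(a,b) now gives $\mathcal R_a(\tau_{N,a})\le2Lw\kappa At/\sqrt N$, which suffices.

Assume therefore $t\le\sqrt N$, and define $W(x)=(Zu_x,(\hat\Sigma-\Sigma)u_x)\in\mathcal H\oplus\mathcal F$. Monotonicity gives $\omega_{a,x}(e+e')\le\omega_{a,x}(2e)+\omega_{a,x}(2e')$. So on the event above, with $A_1=1+A$, equation (A.4) yields
$$\mathcal R_a(\tau_{N,a})\le\Psi_a(2\lambda Gu_\cdot)+\Psi_a(2A_1W).\tag{A.5}$$

**Step 3: concentration in a seminorm adapted to $a$.** In the space $L^2(\nu;\mathcal H\oplus\mathcal F)$ we have
$$W=\frac1N\sum_i(U_i-\mathbb EU_i),\qquad U_i(x)=\xi_i\langle k_{x_i},u_x\rangle,\qquad \xi_i=(\varepsilon_i,k_{x_i}).$$
Here $\|\xi_i\|\le M_1=2M+\kappa$, and
$$\|U_i\|_{L^2}\le M_1\|\Sigma^{1/2}(\Sigma+\lambda)^{-1}k_{x_i}\|\le\frac{M_1\kappa}{2\sqrt\lambda}.$$
Let $\iota:\mathcal F\to L^2(\nu)$ be the inclusion, so that $\iota^*\iota=\Sigma$. The operator $T=\iota(\Sigma+\lambda)^{-1}\iota^*$ has norm at most one, and so does its coordinatewise extension to vector-valued functions. Since $\langle U_i,f\rangle=\langle\xi_i,(Tf)(x_i)\rangle$, we get $\mathbb E\langle U_i,f\rangle^2\le M_1^2\|f\|_{L^2}^2$. Thus (A.1) applies to $W$ with $b_0=M_1\kappa N^{-3/4}$ and $v_0=M_1^2/N$.

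Set
$$r=\mathbb E\,\Psi_a(10A_1W)+20A_1Lw\big(\sqrt{2v_0t}+4b_0t\big).$$
We may assume $r>0$, since the excess risk vanishes if $LwM=0$. By Lemma A.2(b), the set $\{f:\Psi_a(f)\le r\}$ is closed, convex and symmetric, and contains the ball of radius $r/(2Lw)$. Its Minkowski functional $|\cdot|$ is therefore a seminorm with $|f|\le2Lw\|f\|_{L^2}/r$.

Convexity and $\Psi_a(0)=0$ also give $|f|\le1+\Psi_a(f)/r$, so $\mathbb E|10A_1W|\le2$. By (A.1), $|10A_1W|\le5$ with probability at least $1-\delta/2$. This means $\Psi_a(2A_1W)\le r$. Combining with (A.5) and using $t\ge\log2$, with probability at least $1-\delta$,
$$\mathcal R_a(\tau_{N,a})\le\Psi_a(2\lambda Gu_\cdot)+\mathbb E\,\Psi_a(10A_1W)+CtN^{-1/2}.\tag{A.6}$$

**Step 4: one envelope for each block of sample sizes.** Let $4^n\le N<4^{n+1}$ and $\lambda_n=2^{-n-1}$, so that $\lambda_n<\lambda\le2\lambda_n$. Define $e_n(x)>0$ by
$$e_n(x)^2=\lambda_n^2\Big(1+\|\Sigma^{1/2}(\Sigma+\lambda_n)^{-1}k_x\|^2+\sup_{\lambda_n\le\lambda'\le2\lambda_n}\|G(\Sigma+\lambda')^{-1}k_x\|^2\Big).$$
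Then $\|2\lambda Gu_x\|\le4e_n(x)$. Moreover,
$$\mathbb E\|U_i(x)\|^2\le M_1^2\|\Sigma^{1/2}u_x\|^2,\qquad \|U_i(x)\|\le M_1\kappa^2/\lambda.$$
Since $N^{-1}=\lambda^2$ and $\|\Sigma^{1/2}u_x\|$ decreases in $\lambda$, (A.2) gives $\mathbb E\|W(x)\|^4\le Ce_n(x)^4$. By (A.3), the first two terms of (A.6) sum to at most
$$r_N(a):=\bar r_n(a):=C\sum_{l\ge0}16^{-l}\,\Psi_a(2^le_n).$$
This proves the probability bound.

**Step 5: summing over blocks.** We claim that
$$\sum_{n\ge0}\frac{\|e_n\|_{L^2}^2}{\lambda_n}\le1+16B^2+4\kappa^2.\tag{A.7}$$
This summability is what avoids a logarithmic loss in (ii). Write
$$(\Sigma+\lambda')^{-1}=(\Sigma+\lambda_n)^{-1}-\int_{\lambda_n}^{\lambda'}(\Sigma+z)^{-2}dz.$$
For $z\ge\lambda_n$ we have $\|(\Sigma+\lambda_n)(\Sigma+z)^{-2}\|\le1/\lambda_n$. Minkowski's inequality therefore gives
$$\Big\|\sup_{\lambda_n\le\lambda'\le2\lambda_n}\|G(\Sigma+\lambda')^{-1}k_\cdot\|\Big\|_{L^2}\le2\|G(\Sigma+\lambda_n)^{-1}\Sigma^{1/2}\|_{\rm HS}.$$
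Let $\varsigma_i$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $f_i$. Then
$$\frac{\|e_n\|_{L^2}^2}{\lambda_n}\le\lambda_n+\sum_i\big(\varsigma_i+4\|Gf_i\|^2\big)\frac{\lambda_n\varsigma_i}{(\varsigma_i+\lambda_n)^2}.$$
The last fraction is at most $\min\{\lambda_n/\varsigma_i,\varsigma_i/\lambda_n\}$, whose sum over $n$ is at most $4$. Since $\sum_i\varsigma_i\le\kappa^2$ and $\sum_i\|Gf_i\|^2\le B^2$, (A.7) follows.

**Step 6: the three properties.** Lemma A.2(b) and (A.7) give $\bar r_n\le C\|e_n\|_{L^2}\le C\lambda_n^{1/2}$, which is (i).

For a cube $Q$ of side $\sigma$, Lemma A.2(c) and (A.7) give
$$\sigma^{-d}\int_Q\sum_n\frac{\bar r_n(a)}{\lambda_n}\,da\le\frac C\sigma\sum_n\frac{\|e_n\|_{L^2}^2}{\lambda_n}\le\frac C\sigma.$$
The series on the left thus converges for almost every $a$. Since $\sqrt N\le1/\lambda_n$, this proves (ii).

For (iii), suppose that the Borel set in question has dimension greater than $d-1+\beta$ for some $\beta\in(4\gamma-1,1)$. By Frostman's lemma [19, Thm. 8.8], it supports a nonzero measure $m$ as in Lemma A.2(d). That lemma and Jensen's inequality give
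$$\int\bar r_n\,dm\le C_m\|e_n\|_{L^2}^{1+\beta}\le C'_m\lambda_n^{(1+\beta)/2}.$$
As $(1+\beta)/2>2\gamma$, the series $\sum_n\lambda_n^{-2\gamma}\bar r_n(a)$ is finite $m$-almost everywhere. But it dominates $\sup_NN^\gamma r_N(a)$, which is infinite on the support of $m$. This contradiction proves (iii). ∎

## B Lower Bounds

Let $\Theta=[-1,1]^d$. A dataset is a single point $(u,t,b)\in[0,1]\times[0,\frac12]\times[-1,1]$, with input $(u,t)$ and label $b$. The inner algorithm predicts the constant $\theta_1$. The loss and kernel are
$$\triangle(\theta,y|x)=1-\theta_1b(y),\qquad k(x,x')=1+tt'+\mathbb 1\{u=u'\in U\},\qquad U=\{1,\tfrac12,\tfrac13,\dots\}.$$
The loss is smooth, the domains are boxes, and the kernel is bounded with a separable RKHS. We take $\mathcal H$ as in [1].

**Theorem B.1 (Lower bounds).** *There are $c>0$ and a class $\mathcal M$ of meta-distributions, satisfying Assumption 2 with a common $B$, with the following properties. Let $\hat\tau_{N,a}$ be any jointly measurable estimators, which may depend on $a$.*

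*(i) For each $\beta\in[0,1]$ there is $\mu\in\mathcal M$ such that the set of $a$ with*
$$\limsup_{N\to\infty}\,N^{(1+\beta)/4}(\log N)^2\,\mathbb E\,\mathcal R_a(\hat\tau_{N,a})>0$$
*has positive $(d-1+\beta)$-dimensional Hausdorff measure.*

*(ii) For each $N$ and $\sigma>0$ there is $\mu\in\mathcal M$ such that the mean of $\mathbb E\,\mathcal R_a(\hat\tau_{N,a})$ over $[0,\sigma]^d$ is at least $c\min\{N^{-1/4},\sigma^{-1}N^{-1/2}\}$. There is also $\mu\in\mathcal M$ with $\mathbb E\,\mathcal R_0(\hat\tau_{N,0})\ge cN^{-1/4}$.*

Integrating Theorem A.3 over $\delta$ gives $\mathbb E\,\mathcal R_a(\tau_{N,a})\le r_N(a)+CN^{-1/2}$. So $\beta=1$ shows that its exponent $1/2$ is optimal, and $\beta\uparrow4\gamma-1$ shows that its dimension bound is optimal. Part (ii) matches that theorem for $\sigma\le1$. Remark C.2 gives the matching upper bound for larger $\sigma$.

*Proof.* We combine Assouad's method with the usual multilevel argument for individual lower rates [21, Ch. 3], and place the near-ties along a fractal set.

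**Construction.** Choose a compact $E\subset[0,\frac12]$ and a probability measure $m_1$ on it such that $m_1([t-r,t+r])\asymp r^\beta$ for $t\in E$ and $r\le1$. Depending on $\beta$, take a point, a self-similar Cantor set or the whole interval. For $n\ge1$, let $\epsilon_n=2^{-n-1}$ and let $T_n$ be a maximal $\epsilon_n/2$-separated subset of $E$. Then $|T_n|\le C_\beta2^{n\beta}$ and $|T_n|\le2^{n+2}$.

Attach $\lceil4^n/(n^2|T_n|)\rceil$ tasks to each point of $T_n$. These tasks form level $n$, and they share the probability $1/(n(n+1))$ equally. Each therefore has probability at most $4^{-n}$.

Task $j$, at level $n$ and attached to $t_j$, has the fixed input $(u_j,t_j)$, where the $u_j\in U$ are distinct. Its labels are $\pm1$ with mean $t_j+\epsilon_ns_j$, for a sign $s_j$. Since the input identifies the task,
$$g^*(x)=1-f(x)\theta_1,\qquad f(x)=t+\sum_j\epsilon_{n(j)}s_j\mathbb 1\{u=u_j\},$$
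where $n(j)$ is the level of task $j$. Moreover
$$\|f\|_{\mathcal F}^2\le1+\sum_n\big(4^n/n^2+2^{n+2}\big)\epsilon_n^2<\infty.$$
Assumption 2 thus holds with $B$ independent of $\beta$ and of the signs. Let $\mathcal M$ contain all meta-distributions satisfying it with this $B$.

**One task.** Let $j$ be at level $n$, and let $N\le N_n:=16^{n-1}$. Flipping $s_j$ changes the law of one label by a Kullback–Leibler divergence of at most $(2\epsilon_n)^2/(1-9/16)\le10\epsilon_n^2$, by the $\chi^2$ bound. For $S$ together with a fresh training set $x$ from task $j$, the divergence is at most
$$10\epsilon_n^2\,(2N4^{-n}+1)\le\frac5{16}+\frac{10}{16}<1.$$
By Pinsker's inequality, the total variation distance is at most $3/4$. Let $\hat\theta_1$ be the first coordinate of $\hat\tau_{N,a}(x)$. For independent uniform signs it follows that
$$\mathbb E_s\,\mathbb E\big[1-s_j\hat\theta_1\ \big|\ x\text{ from task }j\big]\ge\tfrac14.\tag{B.1}$$
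If $|a_1-t_j|\le\epsilon_n/2$, then $f(x)-a_1$ has sign $s_j$ and magnitude at least $\epsilon_n/2$. The conditional excess risk at $x$ is then at least
$$|f(x)-a_1|-\hat\theta_1(f(x)-a_1)\ge\frac{\epsilon_n}2(1-s_j\hat\theta_1).\tag{B.2}$$

**Part (i).** Let $m$ be the product of $m_1$ and Lebesgue measure on $[0,1]^{d-1}$. For $a$ in its support, choose the smallest point of $T_n$ within $\epsilon_n/2$ of $a_1$. Let $X_n(s,a)\in[0,2]$ be the inner expectation in (B.1) at $N=N_n$, averaged over the tasks attached to that point. By (B.2),
$$\mathbb E\,\mathcal R_a(\hat\tau_{N_n,a})\ge\frac{\epsilon_nX_n(s,a)}{2n(n+1)|T_n|}\ge c_\beta\,n^{-2}N_n^{-(1+\beta)/4}X_n(s,a).$$
The reverse Fatou lemma and (B.1) give $\mathbb E_s\int\limsup_nX_n\,dm\ge1/4$. So for some fixed signs, $\limsup_nX_n>0$ on a set of positive $m$-measure. Balls of radius $r$ have $m$-measure $O(r^{d-1+\beta})$. That set therefore has positive $(d-1+\beta)$-dimensional Hausdorff measure.

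**Part (ii).** Take the least $n$ with $N\le N_n$, so that $\epsilon_n\asymp N^{-1/4}$. Use only this level, with $4^n$ equally likely tasks attached to $t=0$. Then $\|f\|_{\mathcal F}^2\le5/4$, and (B.1) still holds. By (B.2), the expected excess risk averaged over the signs is at least $\epsilon_n/8$ whenever $|a_1|\le\epsilon_n/2$. This covers $a=0$ and a fraction $\min\{1,\epsilon_n/(2\sigma)\}$ of the cube. In each case some choice of signs attains at least the average. ∎

## C Analysis of the Multiscale Algorithm

**Assumption 3.** The set $\varphi(\mathcal D)$ is compact in $\mathcal H$, and the dimensions in Section 4 satisfy $q_n\le2^{o(n)}$.

Every loss allowed in [1] satisfies this assumption. Indeed, extend $\triangle$ to a smooth periodic function and truncate its Fourier series in $y$ at frequency $R$. This gives a subspace of dimension $O(R^{d_2})$ that approximates $\varphi(\mathcal D)$ within $O(R^{-r})$, for every $r$. Compactness follows from the continuity of $\varphi$.

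We use the following ridge bounds from [20, Lemmas 1–3], which hold in separable Hilbert spaces. Let $c_\lambda=1+\kappa^2/(N\lambda)$ and $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le\kappa^2/\lambda$. For $f\in\mathcal F$ and independent $x,x_1,\dots,x_N\sim\nu$,
$$\mathbb E\Big(\sum_i\alpha_i(x)f(x_i)-f(x)\Big)^2\le c_\lambda^2\lambda\|f\|_{\mathcal F}^2,\qquad \mathbb E\|\alpha(x)\|_2^2\le c_\lambda\frac{\mathcal N(\lambda)}N.\tag{C.1}$$

**Theorem C.1 (Fixed loss).** *Under Assumptions 1–3, let $\mathcal R^p$ be the excess risk for the loss $\triangle$ under $\pi^p$. Train (3) on $N=2^n$ independent samples from $\pi^p$. Then*
$$\mathbb E_p\,\mathbb E_S\,\mathcal R^p(\tilde\tau_N)\le\frac{Cn^2(1+q_n)^7}{\sigma\sqrt N}.$$
*Consequently, for almost every $p$, $\ \mathbb E_S\,\mathcal R^p(\tilde\tau_N)\le N^{-1/2+o(1)}$ as $N\to\infty$.*

*Proof.* If $q=0$, every rule has excess risk at most $2LN^{-1/2}$. Assume $q\ge1$.

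**Step 1: coordinates.** Maximality of the volume and Cramer's rule give $P\varphi(y)=\sum_jc_j(y)P\varphi(y_{n,j})$ with $|c_j(y)|\le1$. By (2), $\langle h_l,\varphi(y)\rangle=s_l\langle o_l,c(y)\rangle$. Hence
$$|\langle h_l,\varphi(y)\rangle|\le s_l\sqrt q,\qquad \sum_{l\notin I}\langle h_l,\varphi(y)\rangle^2\le\frac qN.\tag{C.2}$$
Equation (2) also gives $s_l\le M\sqrt q$.

Let $z=1+|p|\in[1,2]$. The conditional mean of $\varphi(y)$ under $\pi^p$ is
$$g_p(x)=\frac1z\Big(g^*(x)+\sum_{n',j}p_{n',j}\varphi(y_{n',j})\Big).$$
Fix $x$ and put
$$f_p=z\,(Pg_p(x))(\cdot,x),\qquad \psi_l=s_lh_l(\cdot,x),\qquad D_l=\hat g_l(x)-\langle h_l,g_p(x)\rangle.$$
The true conditional risk is uniformly within $LN^{-1/2}$ of $f_p/z$.

**Step 2: comparison.** The objective in (3), multiplied by $z$, equals $f_p+z\sum_{l\in I}D_l\psi_l/s_l$ plus a remainder. By (C.2) and Jensen's inequality, the remainder has oscillation at most $4L\sqrt{q/N}$. Apply Lemma A.1(a) with the functions $2q|D_l|\psi_l/s_l$, or with the zero function if $I$ is empty. The conditional excess risk at $x$ is at most
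$$\sum_{l\in I}\Gamma\Big(f_p,\frac{4q|D_l|}{s_l}\psi_l\Big)+10L\sqrt{q/N}.\tag{C.3}$$

**Step 3: an envelope independent of $p$.** The law of $D_l$ depends on $p$, but the law of $x,x_1,\dots,x_N$ does not. With $g_l^*=\langle h_l,g^*\rangle$, define
$$e_l=\Big|\sum_i\alpha_i^l(x)g_l^*(x_i)-g_l^*(x)\Big|+s_l\sqrt q\,\Big(\Big|\sum_i\alpha_i^l(x)-1\Big|+\|\alpha^l(x)\|_2\Big).$$
Condition on $x,x_1,\dots,x_N$. By (C.2), the mean of $D_l$ is at most $e_l$ in absolute value. Its fluctuation is a sum of independent centred terms bounded by $2s_l\sqrt q\,|\alpha_i^l(x)|$. By (A.2), the conditional fourth moment of $D_l$ is thus at most $Ce_l^4$, for every $p$. By (A.3), the $l$-th term in (C.3) has conditional expectation at most
$$C\sum_{r\ge0}16^{-r}\,\Gamma\Big(f_p,\frac{2^{r+2}qe_l}{s_l}\psi_l\Big).\tag{C.4}$$

In the RKHS of $k+1$, the functions $g_l^*$ and $1$ have norms at most $B$ and $1$. Also $N\lambda_l\ge1$ for $l\in I$. Applying (C.1) to this kernel gives
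$$\mathbb Ee_l^2\le C\Big(\lambda_l+s_l^2q\lambda_l+\frac{s_l^2q}{N\lambda_l}\Big)\le\frac{Cq^2s_l}{\sqrt N}.\tag{C.5}$$

**Step 4: averaging over $p$.** Hold the weights at all levels other than $n$ fixed. By (2), moving $(p_{n,j})_j$ by $to_l$ adds $t\psi_l$ to $f_p$. The projection of $[0,\sigma_n]^q$ onto $o_l^\perp$ has volume $\|o_l\|_1\sigma_n^{q-1}\le\sqrt q\,\sigma_n^{q-1}$. Integrating along lines parallel to $o_l$ and using Lemma A.1(c), we obtain
$$\mathbb E_p\,\Gamma(f_p,h\psi_l)\le\frac{2Ls_l\sqrt q}{\sigma_n}\,h^2.$$
Since $e_l$ does not depend on $p$, the mean of (C.4) over $p$ is at most $Cq^{5/2}e_l^2/(s_l\sigma_n)$. Now take the expectation over the inputs. The factor $s_l$ in (C.5) cancels the one in the denominator. Summing over $l$ gives
$$\mathbb E_p\,\mathbb E_S\,\mathcal R^p(\tilde\tau_N)\le\frac{Cq^{11/2}}{\sigma_n\sqrt N}+10L\sqrt{q/N}\le\frac{Cn^2q^7}{\sigma\sqrt N}.$$

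Finally, the series $\sum_n2^{n/2}n^{-4}(1+q_n)^{-7}\,\mathbb E_S\,\mathcal R^p(\tilde\tau_{2^n})$ has finite mean in $p$. Its terms are therefore bounded for almost every $p$. Assumption 3 gives the stated rate along powers of two, and hence for all $N$. ∎

**Remark C.2 (Capacity conditions).** The bounds (C.1) also apply to (1). Sum the first over the coordinates of $g^*$ and use Lemma A.2(a,c). Under Assumptions 1 and 2, for every $\lambda>0$ and every cube $Q$ of side $\sigma$,
$$\sigma^{-d}\int_Q\mathbb E\,\mathcal R_a(\tau_{N,a})\,da\le\frac{4L^2w}\sigma\,c_\lambda^2\Big(\lambda B^2+\frac{M^2\mathcal N(\lambda)}N\Big).$$
At $\lambda=N^{-1/2}$ this is at most $C/(\sigma\sqrt N)$. If $\mathcal N(\lambda)=O(\lambda^{-\chi})$ with $0\le\chi\le1$, the choice $\lambda=N^{-1/(1+\chi)}$ gives $O(\sigma^{-1}N^{-1/(1+\chi)})$. The exponent is again twice the one obtained from the linear comparison inequality.
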